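# When Does Online BP Training Converge to a Local Minimum?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online backpropagation (BP) is commonly said to converge to a local minimum of the error, but the available theorems give only a stationary point, or one without negative curvature. We answer the question for logistic and tanh networks with one hidden layer and sufficiently many generic examples. The answer depends on the order in which the examples are fed. The first theorem shows that, for almost every initial weight and every prescribed sequence of orders, bounded weights converge to a local minimizer if the step sizes are nonincreasing and belong to $l^{3/2}\setminus l^1$. For a fixed order, and for random reshuffling, this holds for all step sizes $\eta_0m^{-\alpha}$ with $1/2<\alpha\le1$. The second theorem shows that for every $\alpha\le2/3$, a prescribed sequence of orders can turn a saddle point into an attractor. Training then converges to that saddle from an open set of initial weights, on an open set of training sets, although each example is used once per cycle. The exponent $2/3$ is thus the exact threshold for convergence to a local minimum regardless of order.**

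***Index Terms*—Backpropagation (BP) neural networks, local minimum, nonstrict saddle point, online training, order of examples.**

## I. Introduction

Online BP training passes repeatedly through a training set and takes a gradient step after each example. The order of the examples may be kept fixed, drawn at random, or changed by some other rule. Convergence theory has largely treated these choices alike, because the order affects a cycle only through a term of size $\eta_m^2$, where $\eta_m$ is the step size, and this term is assumed summable.

Convergence of the gradient to zero was established in [2] and [3], among other works. Xu, Zhang, and Jing [1] weakened the step size conditions and asked when the weights themselves converge. They concluded that, for an analytic sigmoid, bounded weights converge to a local minimizer. Their argument, however, identifies the limit only as a stationary point. It also uses countability of the stationary set, which fails when neurons can be duplicated. Convergence of bounded weights has since been obtained, for the usual step sizes, from the Łojasiewicz inequality [4]–[6]. This leaves the question of whether the limit is a local minimizer.

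Saddle points with a negative Hessian eigenvalue are almost surely avoided by gradient descent [7], also with vanishing steps [8], and by random reshuffling [9]. These results yield a local minimizer only if every saddle is of that kind, and sigmoid networks lack this property. Duplicating a neuron produces a line of stationary points that contains saddles with positive semidefinite Hessian [11]. The dynamics near such lines were studied through reduced equations in [12]. The blow-up theorem of [10] treats some nonstrict saddles of gradient flows, but it does not apply when the Hessian is nonzero and semidefinite. In the opposite direction, stochastic gradient descent with a constant step can be attracted to saddles and maxima [13], [14], and reordering has been used to disrupt training [15].

Near a nonstrict saddle, the gradient can be as small as the effect of the order, so the order cannot be neglected there. We establish the following for generic training sets that are large relative to the network.

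1. If $\eta_m$ is nonincreasing and in $l^{3/2}\setminus l^1$, bounded training almost surely converges to a local minimizer for every prescribed sequence of orders.
2. For a fixed order, which is the procedure of [1], and for random reshuffling, the same holds for all $\eta_m=\eta_0(m+1)^{-\alpha}$ with $1/2<\alpha\le1$.
3. For $\alpha\le2/3$, suitable orders make a saddle point attract an open set of initial weights, and this survives perturbation of the data.

Thus square summability of the step sizes does not ensure a local minimum, and the exponent $3/2$ in the first statement cannot be increased.

Several tools are borrowed. The genericity argument follows Sontag [16] and uses complex poles as in [17]. The Hessian at duplicated neurons goes back to [11]. The expansion of a cycle is standard [18], rescaling at a saddle appears in [10], and the Lie algebra argument in Lemma B1 is a method of geometric control [19].

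Section II formulates the procedure. Section III states the results with their lemmas, Section IV proves them, and Section V concludes.

## II. The Online BP Training: A Formulation

The network has $p$ inputs, $n$ hidden neurons, and one output neuron, and every neuron has a threshold. The training set is $\{(x^j,O^j)\}_{j=1}^J\subset\mathbb R^p\times\mathbb R$, and we put $\xi^j=(x^j,-1)$. The weights are $w=(\theta,\omega,V)\in\mathbb R^N$, where $V=(v_1,\dots,v_n)$, $v_i\in\mathbb R^{p+1}$, and $N=n(p+2)+1$. Define

$$z_j(w)=\sum_i\omega_ig(v_i\cdot\xi^j)-\theta,\qquad \ell_j(z)=\tfrac12(O^j-g(z))^2,\qquad E_j=\ell_j\circ z_j,\qquad E=\sum_jE_j.$$

We write $A[\delta]=\delta^TA\delta$, and $c,C$ denote positive constants. With

$$r_j(w)=\ell_j'(z_j(w)),\qquad \phi_w(v)=\sum_jr_j(w)g(v\cdot\xi^j),$$

differentiation gives

$$\partial_\theta E=-\sum_jr_j,\qquad\partial_{\omega_i}E=\phi_w(v_i),\qquad\nabla_{v_i}E=\omega_i\nabla\phi_w(v_i),\tag{1}$$

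$$\nabla^2E[\delta]=\sum_j\ell_j''(z_j)(\nabla z_j\cdot\delta)^2+\sum_i\Big(2\,\delta\omega_i\nabla\phi_w(v_i)\cdot\delta v_i+\omega_i\nabla^2\phi_w(v_i)[\delta v_i]\Big).\tag{2}$$

A stationary point is *second-order stationary* if $\nabla^2E\ge0$ there, and is a *strict saddle* otherwise. A *nonstrict saddle* is a second-order stationary point that is not a local minimizer.

Cycle $m$ applies the steps $w\mapsto w-\eta_m\nabla E_j(w)$ once each, in an order $\pi_m$. The orders do not depend on the initial weights. Let $w_m$ be the weights at the start of the cycle, and write $l\prec j$ if $l$ precedes $j$ in $\pi$. Then

$$w_{m+1}=\Phi_m(w_m),\qquad\Phi_m=\mathrm{id}-\eta_m\nabla E+\eta_m^2X_{\pi_m}+O(\eta_m^3),\qquad X_\pi=\sum_{l\prec j}\nabla^2E_j\nabla E_l,\tag{3}$$

in the $C^1$ norm on compact sets. On a bounded trajectory, the weights within a cycle differ from $w_m$ by $O(\eta_m)$, so it suffices to study $w_m$.

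We assume throughout:

(A1) $g(s)=1/(1+e^{-s})$ or $g(s)=\tanh s$;

(A2) $J\ge2N+(p+1)^2$.

The convergence theorem covers three kinds of schedule:

(S1) the orders are arbitrary, $\eta_m$ is nonincreasing, $\sum\eta_m=\infty$, and $\sum\eta_m^{3/2}<\infty$;

(S2) the order is fixed, and $\eta_m=\eta_0(m+1)^{-\alpha}$ with $\eta_0>0$ and $1/2<\alpha\le1$;

(S3) the orders are independent and uniformly distributed, and $\eta_m$ is as in (S2).

Under (S3), we fix a realization for which $\sum_m\eta_m(\mathbf 1_{\pi_m=\pi}-1/J!)$ converges for every $\pi$. Almost every realization has this property, since $\sum\eta_m^2<\infty$.

If $\alpha>2/3$, then (S2) and (S3) are special cases of (S1), and we treat them as such. Put $\gamma=2$ under (S1), and $\gamma=\alpha/(1-\alpha)\in(1,2]$ otherwise. Set

$$t_m=1+\sum_{k<m}\eta_k,\qquad\epsilon_m=t_m^{-\gamma},\qquad\kappa=\lim_{m\to\infty}\eta_m/\epsilon_m.$$

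Under (S1), Kronecker's lemma gives $\sqrt{\eta_m}\,t_m\to0$, so $\kappa=0$. Otherwise $0<\kappa<\infty$. In all cases $\eta_m=o(1/t_m)$.

## III. Main Results

The results are stated here, and their proofs are collected in Section IV.

### A. Convergence to a Local Minimum

The first lemma allows us to start the analysis at any cycle.

*Lemma A1:* For any positive step size, $\Phi_m$ is surjective, and preimages of null sets under $\Phi_m$ are null.

Call a neuron *constant* if the first $p$ entries of $v_i$ vanish. Since $g(-s)=2g(0)-g(s)$, changing the sign of $(\omega_i,v_i)$ and adjusting $\theta$ is a linear change of weights that preserves every $z_j$. We can therefore absorb constant neurons into $\theta$ and merge neurons with $v_i=\pm v_l$. The result is a *reduced network* $\bar w=(\bar\theta,a,\nu)$ with $K\le n$ hidden neurons. Its vectors $\nu_k$ are *admissible*, meaning nonconstant and distinct up to sign. Let $\bar E$ denote the error function for $K$ hidden neurons.

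Given $r\in\mathbb R^J$ and $v\in\mathbb R^{p+1}$, put

$$s_j=r_jg(v\cdot\xi^j),\quad b_j=r_jg'(v\cdot\xi^j)\xi^j,\quad d_\pi(v)=\sum_{l\prec j}s_lb_j,\quad\bar d(v)=-\tfrac12\sum_js_jb_j.\tag{4}$$

*Lemma A2:* For almost every training set, every second-order stationary point $w^*$ has the following properties, where $r=r(w^*)$, $\phi=\phi_{w^*}$, and $H_i=\nabla^2\phi(v_i^*)$.

i) No neuron is constant, and $\phi(v_i^*)=0$ and $\nabla\phi(v_i^*)=0$ for all $i$. In the reduced network, all $a_k$ are nonzero and $\nabla^2\bar E$ is nonsingular.

ii) Each $H_i$ is nonsingular and has simple eigenvalues and nonzero trace. Moreover, $H_i^{-1}[d]\ne0$ for $d=\bar d(v_i^*)$ and for every $d=d_\pi(v_i^*)$.

iii) For each $v=v_i^*$, the vectors $(s_j,b_j)$ span $\mathbb R^{p+2}$.

We call such training sets *regular*. For a second-order stationary point $w^*$, let $M$ be the affine space of weights having $V=V^*$ and the same reduced network. Let $T$ be its direction space, and let $D=\{i:\omega_i^*=0\}$.

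By (1), all points of $M$ are stationary. Since $a_k\ne0$, each neuron in $D$ is merged with one outside $D$, so the coordinates $\omega_i$, $i\in D$, are linearly independent on $T$. Only countably many spaces $M$ occur, because nondegenerate stationary points of $\bar E$ are isolated.

*Lemma A3:* Let the training set be regular and $w^*$ second-order stationary.

i) The kernel $W$ of $A=\nabla^2E(w^*)$ is the sum of $T$ and the coordinate spaces of $v_i$, $i\in D$. The point $w^*$ is a local minimizer if and only if $D=\emptyset$.

ii) For $w$ near $w^*$,

$$|z(w)-z(w^*)|+\operatorname{dist}((\theta,\omega,V^*),M)+\sum_i|\omega_i||v_i-v_i^*|\le C|\nabla E(w)|,\tag{5}$$

$$|E(w)-E(w^*)|\le C|\nabla E(w)|^{3/2}.\tag{6}$$

The next lemma is a form of the Łojasiewicz argument of [5] and [6].

*Lemma A4:* Under any of (S1)–(S3), a bounded trajectory converges to a stationary point $w^*$. If (6) holds near $w^*$, then

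$$|w_m-w^*|+\sum_{k\ge m}\eta_k|\nabla E(w_k)|=O(t_m\epsilon_m).\tag{7}$$

To describe how a trajectory can approach a nonstrict saddle, we use an elementary convergence criterion.

*Lemma A5:* Let $Y_m\in\mathbb R^k$, $F_m\in\mathbb R$, $P_m\ge0$, and $h_m>0$ satisfy

$$\sum h_m=\infty,\qquad h_m(1+P_m)\to0,\qquad\limsup F_m\Big/\sum_{l<m}h_l\ge0,$$

$$|Y_{m+1}-Y_m|\le Ch_m(1+P_m),\qquad F_{m+1}-F_m\le-h_m\big(cP_m^2-o(1)\big).\tag{8}$$

Suppose that there is a finite set $Z$ such that $\operatorname{dist}((Y_m,F_m),Z)\to0$ along every subsequence on which $P_m\to0$. Then $\liminf P_m=0$ and $Y_m$ converges.

*Lemma A6:* Let the training set be regular, let one of (S1)–(S3) hold, and let $w_m$ converge to a nonstrict saddle $w^*$. For one of the scales $\sigma_m=t_m\epsilon_m$ and $\sigma_m=\sqrt{\epsilon_m}$, we have $\nabla E(w_m)=o(\sigma_m)$, and the limits

$$\hat\omega_i=\lim\frac{\omega_{i,m}}{\sigma_m}\in[-\infty,\infty],\qquad\hat u_i=\lim\frac{v_{i,m}-v_i^*}{\sigma_m}\in\mathbb R^{p+1}$$

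exist for all $i\in D$. If $\hat\omega_i$ is infinite, then $\hat u_i=0$. If $\gamma<2$ and all $\hat u_i$ vanish, then $\sigma_m=\sqrt{\epsilon_m}$ and all $\hat\omega_i$ are infinite.

The last lemma turns curvature bounds into statements of measure zero. Its second part needs no negative curvature.

*Lemma A7:* Let one of (S1)–(S3) hold. Let $C_m$ be convex subsets of a fixed ball, and let $U\ne\{0\}$ be a subspace. Consider the trajectories with $w_m\in C_m$ for all large $m$. The bounds below are assumed throughout $C_m$ for all large $m$.

i) If $\nabla^2E\le-2\mu_m$ on $U$ and $\nabla^2E\ge-\mu_m$ on $U^\perp$, where $\mu_m\ge c/t_m$, then these trajectories start in a null set.

ii) Suppose that $\nabla^2E\le\mu/t_m$ on $U$ and $\nabla^2E\ge2\mu/t_m$ on $U^\perp$, where $0<\mu\le(\gamma-1)/(3N)$. Let $S$ be an affine space with $\dim S<\dim U$. Then those trajectories that converge to a point of $S$ at the rate $O(t_m\epsilon_m)$ start in a null set.

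***Theorem A:*** *Let the training set be regular, and let one of (S1)–(S3) hold. For almost every initial weight vector, the online BP weight sequence, if bounded, converges to a local minimizer of $E$.*

### B. Convergence to a Saddle Point

At the scale $\sqrt{\eta_m}$, training near a nonstrict saddle follows a forced differential equation whose forcing is selected by the order. The next lemma shows that periodic forcing can stabilize this equation.

*Lemma B1:* Let $H$ be a nonsingular symmetric matrix with nonzero trace, and let $c_0\in\mathbb R$ be such that $c_0H$ has a positive eigenvalue. There is a smooth periodic function $d(\tau)$ for which

$$\omega'=\tfrac12\big(c_0-\tfrac12H[u]\big),\qquad u'=-\omega Hu+d(\tau)\tag{9}$$

has a periodic solution at which the derivative of the period map has norm less than $1/2$.

For $n\ge2$, consider the following condition on the training set:

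(B1) the network with $n-1$ hidden neurons has a local minimizer $\bar w=(\theta,a,\nu)$ with positive definite Hessian, and $a_1H$ is not negative definite, where $H=\nabla^2\phi_{\bar w}(\nu_1)$.

*Lemma B2:* Condition (B1) holds, with $H$ indefinite, on a nonempty open set of training sets.

***Theorem B:*** *Let $\mathcal D$ be a regular training set satisfying (B1), and let $\mathcal D^L$ consist of $L$ copies of each example. Let $\eta_m=\eta_0(m+1)^{-\alpha}$ with $\eta_0>0$ and $0<\alpha\le2/3$. For every sufficiently large $L$, there are a sequence of orders and a neighborhood of $\mathcal D^L$ with the following property. For every training set in that neighborhood, online BP with these orders converges to a nonstrict saddle from a nonempty open set of initial weights.*

*Remark 1:* For $1/2<\alpha\le1$, the two theorems show that almost sure convergence of bounded training to a local minimizer is guaranteed for all sequences of orders exactly when $\alpha>2/3$. Since $m^{-2/3}\in l^q$ for every $q>3/2$, the exponent in (S1) is optimal.

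*Remark 2:* Almost every training set in the neighborhood of Theorem B is regular and has distinct inputs. For $1/2<\alpha\le2/3$, Theorem A therefore shows that every fixed order, and random reshuffling, avoids the same saddle on the same data with the same steps.

*Remark 3:* When $H$ is indefinite, the proof of Lemma A3 shows that the line $M$ through this saddle contains no local minimizer. All but two of its points are strict saddles.

## IV. Proofs of Results

### Proof of Lemma A1

It suffices to consider one step $w\mapsto w-\eta\nabla E_j(w)$. Since $E_j$ is bounded, $\eta E_j(w)-\frac12|w-w'|^2$ has a maximizer, and the step maps it to $w'$.

At a maximizer of $\eta E_j(w)-\frac14|w|^2$ we have $I-\eta\nabla^2E_j\ge\frac12I$. The analytic Jacobian determinant therefore vanishes only on a null set. Elsewhere the step is a local diffeomorphism, which proves the second claim. ∎

### Proof of Lemma A2

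*Step 1: Independence.* Let $\nu$ be admissible, put $\xi=(x,-1)$, and suppose that

$$P_0(x)+\sum_{k}\sum_{s=0}^2P_{k,s}(x)g^{(s)}(\nu_k\cdot\xi)\equiv0$$

with polynomial coefficients. We claim that all coefficients vanish. By rescaling we may take $g=\tanh$, and the identity extends meromorphically to $\mathbb C^p$.

Among the $k$ with some $P_{k,s}\ne0$, choose one with $|\nu_k|$ largest. For an odd prime $l$, the function $g^{(s)}(\nu_k\cdot\xi)$ has a pole of order $s+1$ on the hyperplane $\nu_k\cdot\xi=\mathrm i\pi l/2$. Another neuron in the identity has this polar hyperplane only if its vector is $\lambda\nu_k$ with $0<|\lambda|<1$ and $\lambda l\in\mathbb Z$. For each neuron, this happens for at most one prime. Hence the nonzero $P_{k,s}$ with largest $s$ vanishes on infinitely many parallel hyperplanes, which is impossible.

*Step 2: The inputs.* For $0\le K\le n$, consider the functions

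$$\psi(x)=\beta_0\cdot\xi+\sum_k\big(c_kg(\nu_k\cdot\xi)+g'(\nu_k\cdot\xi)\,\beta_k\cdot\xi\big)+g''(\nu_1\cdot\xi)S[\xi],$$

where $\nu$ is admissible, $S$ is symmetric, and the coefficients are not all zero. The last term is absent if $K=0$. None of these functions vanishes identically. By (A2), their number of parameters is

$$l\le n(2p+3)+(p+1)(p+4)/2\le J-2.$$

The analytic set of parameters and $(l+1)$-tuples of zeros of $\psi$ has dimension at most $l+(l+1)(p-1)<(l+1)p$. Its projection to the tuples is thus null. Hence, for almost all inputs, every such $\psi$ is nonzero at two or more inputs. Fix such inputs, with no $p+1$ of them on a hyperplane.

*Step 3: The residuals.* Let $\mathcal N(\nu)$ consist of those $r$ for which $\sum r_j=0$ and the function $v\mapsto\sum r_jg(v\cdot\xi^j)$ vanishes with its gradient at every $\nu_k$. By Step 2, this space has codimension $1+K(p+2)\le N$. Step 2 also shows that neither a coordinate $r_j$ nor $\sum r_jx^j$ vanishes identically on it. For $K\ge1$, it shows further that

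$$r\mapsto H(r)=\sum_jr_jg''(\nu_1\cdot\xi^j)\,\xi^j(\xi^j)^T$$

maps $\mathcal N(\nu)$ onto the symmetric matrices.

Next, none of $d_\pi(\nu_1)$ and $\bar d(\nu_1)$ vanishes identically on $\mathcal N(\nu)$. To see this, number the examples according to $\pi$ and put $\vartheta_l=(g/g')(\nu_1\cdot\xi^l)$. At most $p$ of these numbers vanish. In the variables $r_jg'(\nu_1\cdot\xi^j)$, the last component of $-2d_\pi$ is a quadratic form with zero diagonal and off-diagonal entries $\vartheta_{\min(l,j)}$. Row $l+1$ minus row $l$ starts with $l-1$ zeros followed by $\vartheta_l$. The rank is therefore at least $J-1-p>2N$. The last component of $\bar d$ is a diagonal form of rank at least $J-p$. A form that vanishes on a subspace of codimension at most $N$ has rank at most $2N$, which proves the assertion.

Since $H(r)>0$ on a nonempty open subset of $\mathcal N(\nu)$, it follows that $\operatorname{adj}H(r)[d]$ is a nonzero polynomial on $\mathcal N(\nu)$ for each of these $d$.

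*Step 4: The labels.* The pairs $(\bar w,r)$ with $\nu$ admissible and $r\in\mathcal N(\nu)$ form an analytic manifold $\mathcal M$ of dimension $J$. Map it to the labels by

$$O^j=g(z_j(\bar w))-r_j/g'(z_j(\bar w)).\tag{10}$$

By Step 3, each of the following vanishes only on a null subset of $\mathcal M$: $a_k$, $r_j$, $\sum r_jx^j$, the determinant, trace and discriminant of $H(r)$, and $\operatorname{adj}H(r)[d]$. For every $K$, discard the images of these subsets and the critical values of (10). By Sard's theorem, we have discarded a null set of labels.

Let $w^*$ be second-order stationary for any remaining labels. By (1), $\sum r_j=0$ and $\phi(v_i^*)=0$, and $\nabla\phi(v_i^*)=0$ whenever $\omega_i^*\ne0$. If $\omega_i^*=0$, the $v_iv_i$ block of the semidefinite Hessian is zero, so the mixed block $\nabla\phi(v_i^*)$ is zero too. Thus $(\bar w^*,r)\in\mathcal M$. A constant neuron would force $\sum r_jx^j=0$, so there is none. Any $v_i^*$ may serve as $\nu_1$, which gives ii). Step 2 and $r_j\ne0$ give iii).

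Finally, where all $a_k\ne0$, (10) identifies $\mathcal M$ with $\{(\bar w,O):\nabla\bar E=0\}$. The derivative of $\nabla\bar E$ with respect to $O$ is surjective by Step 2. A nonzero null vector $\delta$ of $\nabla^2\bar E$ would therefore give a tangent vector $(\delta,0)$, making $O$ a critical value. ∎

### Proof of Lemma A3

After sign changes, assume that $v_i^*=\nu_k$ for all $i$ in the $k$th group of merged neurons, and write $H^{(k)}$ for their common matrix $H_i$. With sums taken over that group, put

$$a_k=\sum\omega_i,\qquad\bar v_k=\sum\omega_iv_i/a_k,\qquad u_i=v_i-\bar v_k,\qquad\bar w=(\theta,a,\bar v).$$

Then $\sum\omega_iu_i=0$ in each group.

i) At a point of $M$, (2) becomes

$$\nabla^2E[\delta]=\nabla^2\bar E[\delta\bar w]+\sum_i\omega_iH_i[\delta u_i].\tag{11}$$

Here $\delta\bar w$ and the $\delta u_i$ vary freely, subject to $\sum\omega_i\delta u_i=0$ in each group. A null vector has $\delta\bar w=0$ and $\omega_iH^{(k)}\delta u_i=\omega_i\mu_k$ for some multipliers $\mu_k$. Summing over the group gives $a_k\mu_k=0$, and hence $\omega_i\delta u_i=0$. This identifies $W$.

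If $D=\emptyset$, the Hessian is positive definite on $T^\perp$ near $w^*$. Since $E$ is constant and stationary on $M$, $w^*$ is a local minimizer.

If $i\in D$, choose $l\notin D$ in the same group, and move along $M$ to $\omega_i=s$, $\omega_l=\omega_l^*-s$. For $\delta v_i=u$ and $\delta v_l=-su/\omega_l$, (11) equals $s(1+s/\omega_l)H_i[u]$. This is negative for suitable $u$ and arbitrarily small $s$, so $w^*$ is not a local minimizer.

ii) Put $\rho=|\nabla E(w)|$ and $\Sigma=\sum|\omega_i||u_i|^2$. Expand about $\bar v_k$. Since the linear terms cancel in each group, (1) gives

$$z(w)-z(\bar w)=O(\Sigma),\qquad|\phi_w(\bar v_k)|+|\nabla\phi_w(\bar v_k)|=O(\rho+\Sigma).$$

Because $H^{(k)}$ is nonsingular,

$$|\omega_i||u_i|\le C|\omega_i|\,|\nabla\phi_w(v_i)-\nabla\phi_w(\bar v_k)|\le C(\rho+\Sigma).$$

The $u_i$ are small, so $\Sigma$ can be absorbed. Thus $\sum|\omega_i||u_i|$ and $\Sigma$ are $O(\rho)$. It follows that $\nabla\bar E(\bar w)=O(\rho)$, and nondegeneracy gives $\bar w-\bar w^*=O(\rho)$. This proves (5).

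Let $\chi_i=\phi_w(v_i)-\phi_w(\bar v_k)-\nabla\phi_w(\bar v_k)\cdot u_i$. It is both $O(\rho)$ and $O(|u_i|^2)$, and hence is $O(|u_i|\rho^{1/2})$. Therefore

$$E(w)-\bar E(\bar w)=\sum_i\omega_i\chi_i+O(\Sigma^2)=O(\rho^{3/2}).$$

Together with $\bar E(\bar w)-E(w^*)=O(\rho^2)$, this proves (6). ∎

### Proof of Lemma A4

Put $\rho_m=|\nabla E(w_m)|$. By (3), for large $m$,

$$E(w_{m+1})\le E(w_m)-\tfrac12\eta_m\rho_m^2+C\eta_m\epsilon_m^2.$$

Hence $E(w_m)$ has a limit $E_\infty$. The Łojasiewicz inequality [4] states that, on a compact set, $|E-E_\infty|\le C|\nabla E|^{\beta_0}$ for some $\beta_0>1$ wherever $|E-E_\infty|$ is sufficiently small. Choose $\gamma'\in(1,\gamma]$ with $\beta=2-1/\gamma'\le\beta_0$. Then

$$S_m:=\sum_{k\ge m}\eta_k(\rho_k^2+t_k^{-2\gamma'})\le C\big(\rho_m^\beta+t_m^{1-2\gamma'}\big)\le C\big(\rho_m^2+t_m^{-2\gamma'}\big)^{\beta/2}.$$

Thus $S_m-S_{m+1}\ge c\eta_mS_m^{2/\beta}$, which gives $S_m=O(t_m^{1-2\gamma'})$. The Cauchy–Schwarz inequality on the blocks $2^lt_m\le t_k<2^{l+1}t_m$ yields

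$$\sum_{k\ge m}\eta_k(\rho_k+t_k^{-\gamma'})=O(t_m^{1-\gamma'}).$$

The trajectory therefore has finite length. Its limit is stationary because $\sum\eta_k=\infty$. If (6) holds, we may take $\beta_0=3/2$ and $\gamma'=\gamma$, which gives (7). ∎

### Proof of Lemma A5

If $\liminf P_m>0$, then (8) contradicts the condition on $\limsup F_m/\sum_{l<m}h_l$. So $\liminf P_m=0$, and some $(Y^*,F^*)\in Z$ is a cluster point.

Along the indices at which $F_m$ increases, both $P_m$ and the increments tend to zero. Any level that is not the last coordinate of a point of $Z$ is therefore crossed upward only finitely often. Hence $F_m\to F^*$.

For small $s>0$, the shell $s\le|Y-Y^*|\le2s$ misses the projection of $Z$. At late indices in this shell, $P_m$ is bounded away from zero, so $F_m-F_{m+1}\ge c_s|Y_{m+1}-Y_m|$ with $c_s>0$. Since the steps tend to zero, each late crossing of the shell lowers $F_m$ by a fixed amount. There are thus only finitely many crossings, and $Y_m\to Y^*$. ∎

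### Proof of Lemma A6

*Step 1: A reduced recursion.* If $\omega_i^*=0$, differentiating $\nabla_{v_i}E_j=\omega_ir_jg'(v_i\cdot\xi^j)\xi^j$ shows that the $v_i$-component of $X_\pi(w^*)$ is $d_\pi(v_i^*)$. Since $\sum s_j=0$, an order $\pi$ and its reverse $\pi'$ satisfy

$$d_\pi+d_{\pi'}=2\bar d.\tag{12}$$

Under (S3), let $\bar X$ be the mean of the $X_\pi(w^*)$. Abel summation gives $\sum_{k\ge m}\eta_k^2(X_{\pi_k}(w^*)-\bar X)=o(\eta_m)$. We add this quantity to $w_m$, which affects neither (7) nor the conclusion. In all three cases, (3) now reads

$$w_{m+1}=w_m-\eta_m(G_m+o(\epsilon_m)),\qquad G_m=\nabla E(w_m)-\epsilon_mX,$$

with a constant vector $X$. For $i\in D$, its $v_i$-component $d_i$ is $0$, $\kappa d_\pi(v_i^*)$, or $\kappa\bar d(v_i^*)$, respectively. In particular, $H_i^{-1}[d_i]\ne0$ when $\gamma<2$.

Let $\Pi$ be the orthogonal projection onto $W$, and put $R_m=|\nabla E(w_m)|+\epsilon_m$. We have $G_{m+1}=(I-\eta_mA)G_m+o(\eta_mR_m)$. Fix $s>0$ and set

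$$\Delta_m=|G_m-\Pi G_m|-s(|\Pi G_m|+\epsilon_m).$$

Since $A$ is positive definite on $W^\perp$, $\Delta_{m+1}\le(1-c\eta_m)\Delta_m$ for large $m$. Hence $\Delta_m\le Ce^{-ct_m}=o(\epsilon_m)$. As $s$ is arbitrary,

$$G_m-\Pi G_m=o(R_m).\tag{13}$$

For $i\in D$, the Morse lemma gives coordinates $u_i=v_i-v_i^*+O(|v_i-v_i^*|^2)$ in which $\phi(v_i)=q_i(u_i):=\frac12H_i[u_i]$. By (1) and (5), up to errors $o(R_m)$,

$$\partial_{\omega_i}E=\phi_w(v_i^*)+\mathbf 1_{i\in D}\,q_i(u_i),\qquad\nabla_{v_i}E=\omega_iH_iu_i\quad(i\in D).$$

The vector $(-\sum r_j(w),(\phi_w(v_i^*))_i)$ is orthogonal to $T$, so it does not contribute to $\Pi\nabla E$.

Let $\Gamma$ be the Gram matrix of the projections onto $T$ of the coordinate vectors of $\omega_i$, $i\in D$. It is positive definite. Put

$$y=(\omega_i,u_i)_{i\in D},\qquad f(y)=\sum_{i\in D}\omega_iq_i(u_i),\qquad\mathcal G=\operatorname{diag}(\Gamma,I).$$

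With a constant vector $e=(e_\omega,(d_i))$, (13) gives

$$y_{m+1}-y_m=-\eta_m\mathcal G\big(\nabla f(y_m)-\epsilon_me+o(R_m)\big),\qquad R_m\asymp|\nabla f(y_m)|+\epsilon_m.\tag{14}$$

We will use two further facts. First, $|f|\le C|\nabla f|^{3/2}$, because $|\omega_iq_i|\le C|\omega_iu_i||q_i|^{1/2}$. Second, (7) shows that $R_m=O(\epsilon_m)$ along a subsequence.

*Step 2: The scale $t_m\epsilon_m$.* Let $Y_m=y_m/(t_m\epsilon_m)$, with components $(\tilde\omega_i,\tilde u_i)$. This sequence is bounded by (7). Put $h_m=\eta_m/t_m$, $\Lambda_m=t_m^{2-\gamma}$, and

$$\Psi_m(Y)=\Lambda_mf(Y)-e\cdot Y-\tfrac{\gamma-1}2\mathcal G^{-1}[Y],\qquad F_m=\Psi_m(Y_m),\qquad P_m=|\nabla\Psi_m(Y_m)|.$$

Then $1+P_m\asymp R_m/\epsilon_m$, and

$$Y_{m+1}-Y_m=-h_m\mathcal G\big(\nabla\Psi_m(Y_m)+o(1+P_m)\big).$$

We have $h_m\Lambda_m\to0$. If $\gamma<2$, the change in $\Lambda_m$ contributes at most $Ch_m\Lambda_m^{-1/2}(1+P_m)^{3/2}$ to $\Psi_{m+1}(Y_m)-\Psi_m(Y_m)$. If $\gamma=2$, it contributes nothing. Taylor's formula now gives (8). Also, $F_m$ is bounded along the subsequence on which $R_m=O(\epsilon_m)$. To apply Lemma A5, it remains to show that subsequences with $P_m\to0$ have only finitely many possible limits.

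If $\gamma=2$, these limits solve

$$(\tilde\omega_iH_i-I)\tilde u_i=d_i,\qquad\tilde\omega=\Gamma(q-e_\omega),\qquad q=(q_i(\tilde u_i))_i.$$

Suppose that this system has an unbounded sequence of complex solutions. After passing to a subsequence, $|\tilde u_i|\to\infty$ for $i$ in a nonempty set $\mathcal I$, and the other $\tilde u_i$ are bounded. For $i\in\mathcal I$, $\tilde\omega_i$ is bounded and $\tilde u_i/|\tilde u_i|$ approaches an eigenline of $H_i$. The eigenvalues are simple and nonzero, so $|q_i|\to\infty$. This contradicts $\tilde\omega_{\mathcal I}=\Gamma_{\mathcal{II}}q_{\mathcal I}+O(1)$. The complex algebraic solution set is thus bounded, and hence finite.

If $\gamma<2$, then $\Lambda_m\to\infty$. Along the subsequence, $\Lambda_mf(Y_m)\to0$, and a limit satisfies $q_i(\tilde u_i)=0$ and $\tilde\omega_i\tilde u_i=0$. Where the limit has $\tilde\omega_i\ne0$, the corresponding $\tilde u_i$ are $O(1/\Lambda_m)$, so $\Lambda_mq_i\to0$. Therefore $(e_\omega+(\gamma-1)\Gamma^{-1}\tilde\omega)_i=0$ for these $i$, and $\tilde\omega$ is determined by its support. Where the limit has $\tilde u_i\ne0$, there is a number $\mu$ with

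$$(\mu H_i-(\gamma-1)I)\tilde u_i=d_i,\qquad H_i[\tilde u_i]=0.$$

If the matrix is invertible, $\mu$ is a zero of a rational function asymptotic to $H_i^{-1}[d_i]/\mu^2$, so there are finitely many choices. For each of the finitely many singular $\mu$, the first equation determines all but one eigencoordinate of $\tilde u_i$, and the second determines that one up to sign.

Lemma A5 shows that $Y_m$ converges. If $\gamma=2$, or if some $\tilde u_i$ has a nonzero limit, we take $\sigma_m=t_m\epsilon_m$.

*Step 3: The scale $\sqrt{\epsilon_m}$.* In the remaining case, $\gamma<2$ and all $u_i=o(t_m\epsilon_m)$. Let $\mathcal I$ contain the indices for which $\omega_i/(t_m\epsilon_m)$ has a nonzero limit, and let $\mathcal I'=D\setminus\mathcal I$. For $i\in\mathcal I$,

$$|q_i(u_i)|\le C|\omega_iu_i|\,|u_i|/|\omega_i|=o(R_m).\tag{15}$$

Put $\lambda_{\mathcal I}=0$ and $\lambda_{\mathcal I'}=(\Gamma_{\mathcal I'\mathcal I'})^{-1}(\Gamma e_\omega)_{\mathcal I'}$. Now let $(\tilde\omega,\tilde u)=y_m/\sqrt{\epsilon_m}$, $h_m=\eta_m\sqrt{\epsilon_m}$, and

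$$F_m=\Psi(\tilde\omega,\tilde u):=\sum_{i\in D}\big(\tilde\omega_i(q_i(\tilde u_i)-\lambda_i)-d_i\cdot\tilde u_i\big).$$

Let $\nabla'$ be the gradient in the variables $(\tilde\omega_{\mathcal I'},\tilde u)$, and put $P_m=|\nabla'\Psi|$. By (14) and (15), $1+P_m\asymp R_m/\epsilon_m$, and these variables have increment

$$-h_m\operatorname{diag}(\Gamma_{\mathcal I'\mathcal I'},I)\big(\nabla'\Psi+o(1+P_m)\big).$$

The change of scale is absorbed in the error because the unscaled variables are $o(t_m\epsilon_m)$. The other variables $\tilde\omega_{\mathcal I}$ move by $O(h_m(1+P_m))$, and the corresponding derivatives of $\Psi$ are $o(1+P_m)$. Both $h_m\|\nabla^2\Psi\|$ and $h_m(1+P_m)$ tend to zero. Thus (8) holds for $Y_m=(\arctan\tilde\omega_i,\tilde u_i)_{i\in D}$. Along the subsequence with $R_m=O(\epsilon_m)$, we have $F_m=o(t_m\sqrt{\epsilon_m})$, whereas $\sum_{l<m}h_l\asymp t_m\sqrt{\epsilon_m}\to\infty$.

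Along any subsequence with $P_m\to0$,

$$q_i(\tilde u_i)\to\lambda_i,\qquad\tilde\omega_iH_i\tilde u_i\to d_i,\qquad\tilde\omega_i^2q_i(\tilde u_i)\to\tfrac12H_i^{-1}[d_i]\ne0.$$

If $\lambda_i\ne0$, this leaves at most two limits, both finite and with $\tilde u_i\ne0$. If $\lambda_i=0$, then $|\tilde\omega_i|\to\infty$, $\tilde u_i\to0$, and the $i$th term of $\Psi$ tends to zero. Lemma A5 gives the required limits with $\sigma_m=\sqrt{\epsilon_m}$.

At either scale, $R_m\le C(|y_m|\max_i|u_i|+\epsilon_m)=o(\sigma_m)$. ∎

### Proof of Lemma A7

By Lemma A1 and countable unions, we may fix a large $m_1$ and consider only trajectories with $w_m\in C_m$ for all $m\ge m_1$. In ii), we may also fix the constant in the rate. It suffices to show that their states $w_{m_1}$ form a null set.

Let $\delta_m=x_m+y_m\in U\oplus U^\perp$ be the difference of two such trajectories, and put $Q_m=|x_m|^2-|y_m|^2$. By (3),

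$$\delta_{m+1}=(I-\eta_m\bar A_m)\delta_m+O(\eta_m^2|\delta_m|),$$

where $\bar A_m$ is an average of Hessians over a segment in $C_m$. Since $\bar A_m$ is symmetric, the mixed terms cancel:

$$Q_{m+1}-Q_m\ge2\eta_m(\bar A_m[y_m]-\bar A_m[x_m])-C\eta_m^2|\delta_m|^2.$$

Recall that $\eta_m=o(1/t_m)$ and $\sum_{k<m}\eta_k/t_k=\log t_m+O(1)$.

In i), we obtain $Q_{m+1}\ge(1+3\eta_m\mu_m)Q_m$. Boundedness forces $Q_{m_1}\le0$. The states therefore lie on a Lipschitz graph over $U^\perp$, which is null.

In ii), we obtain $Q_{m+1}\ge(1-3\mu\eta_m/t_m)Q_m$. Let $\Delta$ be the distance between the two limits. If $|y_{m_1}|\le|\delta_{m_1}|/2$, then for all $m\ge m_1$,

$$c\,t_m^{-3\mu/2}|\delta_{m_1}|\le|\delta_m|\le\Delta+Ct_m^{1-\gamma}.$$

Choose $m$ with $t_m^{1-\gamma}\asymp\Delta$, or let $m\to\infty$ if $\Delta=0$. We conclude that every pair satisfies

$$|\delta_{m_1}|\le2|y_{m_1}|+C\Delta^{1-1/(2N)}.$$

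The set of states is thus the image of a bounded subset of $U^\perp\times S$ under a Hölder map of exponent $1-1/(2N)$. Its Hausdorff dimension is at most $(N-1)/(1-1/(2N))<N$. ∎

### Proof of Theorem A

By Lemma A4, a bounded trajectory converges to a stationary point. At a strict saddle, apply Lemma A7 i) with a small fixed ball, constant $\mu_m$, and $U$ the negative eigenspace of the Hessian. Countably many such balls cover the strict saddles.

Now fix a trajectory converging to a nonstrict saddle $w^*$, with scale and limits as in Lemma A6. Let $D_\infty=\{i\in D:|\hat\omega_i|=\infty\}$, and put $\hat u_i=0$ for $i\notin D$. For small $s>0$, let $C_m$ be the convex set defined by

$$|w-w^*|\le s,\qquad\operatorname{dist}((\theta,\omega,V^*),M)\le s\sigma_m,\qquad|v_i-v_i^*-\sigma_m\hat u_i|\le s\sigma_m\quad(1\le i\le n),$$

$$|\omega_i-\sigma_m\hat\omega_i|\le s\sigma_m\quad(i\in D\setminus D_\infty),\qquad\operatorname{sign}(\hat\omega_i)\,\omega_i\ge\sigma_m/s\quad(i\in D_\infty).$$

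Consider any trajectory of Lemma A6 with the same $M$, $D$, scale, and infinite limits. By (5), it eventually lies in $C_m$ if its limit point and its finite rescaled limits are close enough to ours. The discrete data have countably many values, and the remaining data lie in a Euclidean space. Hence countably many families $(C_m)$ capture all trajectories that converge to nonstrict saddles. It suffices to apply Lemma A7 to one family, with $s$ as small as we wish.

On $C_m$, for large $m$, we have $z(w)-z(w^*)=O(s\sigma_m)$. Therefore

$$\nabla\phi_w(v_i)=\sigma_mH_i\hat u_i+O(s\sigma_m),\qquad\nabla^2\phi_w(v_i)=H_i+O(s).$$

For $\delta\in W$, put

$$\chi^2=\sigma_m|\delta|^2+\sum_{i\in D_\infty}|\omega_i||\delta v_i|^2.$$

Then $\nabla z_j\cdot\delta=O(\sqrt s\,\chi)$, and for $\zeta\in W^\perp$, (2) gives

$$\nabla^2E[\delta+\zeta]=A[\zeta]+\sigma_mB[\delta]+\sum_{i\in D_\infty}\omega_iH_i[\delta v_i]+O(\sqrt s)(|\zeta|^2+\chi^2),\tag{16}$$

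where

$$B[\delta]=\sum_{i\in D\setminus D_\infty}\big(2\,\delta\omega_i\,H_i\hat u_i\cdot\delta v_i+\hat\omega_iH_i[\delta v_i]\big).$$

We regard $B$ as a form on the sum of $T$ and the $v_i$-spaces with $i\in D\setminus D_\infty$. It vanishes on $T$.

Suppose first that $B$, or one of the forms $\operatorname{sign}(\hat\omega_i)H_i$ with $i\in D_\infty$, has a negative eigenvalue. Let $U$ be the sum of all their negative eigenspaces. By (16), $\nabla^2E\le-c\sigma_m$ on $U$ and $\nabla^2E\ge-C\sqrt s\,\sigma_m$ on $U^\perp$. Since $\sigma_m\ge1/t_m$, Lemma A7 i) applies.

Otherwise $B\ge0$, so $U=\ker B$ contains $T$. No coordinate $\omega_i$, $i\in D$, vanishes identically on $T$, and hence all $\hat u_i=0$. By (16), $\nabla^2E\ge c\sigma_m$ on $U^\perp$. On $U$ there are two cases.

- If $\gamma=2$, then $\sigma_m=1/t_m$, and (16) gives $\nabla^2E\le C\sqrt s/t_m$.
- If $\gamma<2$, Lemma A6 gives $D_\infty=D$, $U=T$, and $\sigma_m^2=\epsilon_m$. Only the first sum in (2) contributes on $T$, so $\nabla^2E=O(\sigma_m^2)=o(1/t_m)$ there.

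In both cases, Lemma A7 ii) applies with $S=\{w\in M:\omega_i=0\text{ for }i\in D\}$, the rate being supplied by (7).

Thus the trajectories converging to saddles of either kind start in a null set. ∎

### Proof of Lemma B1

Put $q(u)=\frac12H[u]$ and

$$B(b)=\begin{pmatrix}0&b^T/2\\b&0\end{pmatrix},\qquad\hat H=\begin{pmatrix}0&0\\0&H\end{pmatrix}.$$

The variational equation of (9) has coefficient matrix $-B(Hu)-\omega\hat H$, in which $d$ does not appear.

Call a piecewise constant function $u$ on a finite interval a *loop* if the solution of $\omega'=\frac12(c_0-q(u))$ starting at zero also ends at zero. Associate with each loop the solution operator of the variational equation over that interval. Loops can be concatenated, so the closure $\mathcal S$ of the set of these operators is a semigroup. The Lie product and commutator formulas show that

$$\mathfrak g=\{Z:e^{tZ}\in\mathcal S\text{ for all }t\in\mathbb R\}$$

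is a Lie algebra.

The quadric $q(u)=c_0$ is nonempty and symmetric, and it spans the whole space. Constant loops on it show that $B(Hu)\in\mathfrak g$. Hence $B(b)\in\mathfrak g$ for every $b$.

Next, choose $u_1$ with $q(u_1)=2c_0$. Take $u=0$ for a time $t$, and then alternate between $u_1$ and $-u_1$ for a time $t$. This is a loop with $\int\omega=c_0t^2/2$. As the alternation becomes faster, $B(Hu)$ tends weakly to zero, and the operator tends to $\exp(-c_0t^2\hat H/2)$. Exchanging the two phases reverses the sign. Thus $\hat H\in\mathfrak g$.

The matrices $B(Hb)\pm[\hat H,B(b)]$ give all off-diagonal entries of the first column and of the first row separately. These generate all matrices of trace zero. Since $\operatorname{tr}\hat H\ne0$, we get $I\in\mathfrak g$, and so $e^{-1}I\in\mathcal S$.

Choose a loop whose operator has norm less than $1/2$. Approximate it in $L^2$ by a smooth periodic function $u$, and multiply $u$ by a constant close to one so that $q(u)$ again has mean $c_0$. Then $\omega$ is periodic, and the operator still has norm less than $1/2$. Setting $d=u'+\omega Hu$ completes the proof. ∎

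### Proof of Lemma B2

Take inputs as in the proof of Lemma A2, an admissible $\nu$ with $K=n-1$, and $a_k=1$, $\theta=0$. By Step 3 of that proof, some $r\in\mathcal N(\nu)$ has $H(r)$ indefinite. Define the labels by (10), with $sr$ in place of $r$. Then $\bar w$ is stationary. As $s\downarrow0$, its Hessian tends to $\sum_jg'(z_j)^2\nabla z_j\nabla z_j^T$, which is positive definite by Step 2. So (B1) holds for small $s>0$, and it persists for nearby data by the implicit function theorem. ∎

### Proof of Theorem B

*Step 1: The saddle.* Add to $\bar w$ a neuron with $v_n=\nu_1$ and $\omega_n=0$, and call the result $w^*$. Positive definiteness in (B1) implies that all $a_k\ne0$ and that the $\nu_k$ are admissible. By (1) and (11), $w^*$ is second-order stationary. By Lemma A3, it is a nonstrict saddle. By Lemma A2, $H$ is nonsingular and has nonzero trace.

Use coordinates $(\omega,u)$ on $W$ given by $\delta\omega_n=\omega$, $\delta\omega_1=-\omega$, and $\delta v_n=u$. The squared norm is $2\omega^2+|u|^2$. On $w^*+W$,

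$$E-E(w^*)=\tfrac12\omega H[u]+O(|(\omega,u)|^4).\tag{17}$$

*Step 2: The available forcing.* Use (4) with $v=\nu_1$, so that $\sum s_j=0$ and $\sum b_j=0$. Differentiating

$$(\partial_{\omega_n}-\partial_{\omega_1})E_j=r_j\big(g(v_n\cdot\xi^j)-g(v_1\cdot\xi^j)\big)$$

at $w^*$ in the direction $\nabla E_l$ gives $-a_1b_l\cdot b_j$. Consequently,

$$\Pi X_\pi(w^*)=(c_0/2,\ d_\pi),\qquad c_0=-a_1\sum_{l\prec j}b_l\cdot b_j=\frac{a_1}2\sum_j|b_j|^2.$$

The number $c_0$ is independent of the order and has the sign of $a_1$, so Lemma B1 applies. Fix its function $d$, its period $\tau_0$, and the initial point $Y^0$ of the periodic solution.

Exchanging adjacent examples $l,j$ changes $d_\pi$ by $\pm(s_lb_j-s_jb_l)$. A vector $e$ orthogonal to all these differences makes $(s_j)_j$ and $(e\cdot b_j)_j$ linearly dependent, and Lemma A2 iii) then gives $e=0$. Together with (12), this shows that $\bar d$ is interior to the convex hull of the $d_\pi$.

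On $\mathcal D^L$, feed the copies of each example consecutively, with the groups in the order $\pi$. The error becomes $LE$, and counting pairs gives

$$\Pi X_\pi(w^*)=L\,(c_0/2,\ d_\pi^L),\qquad d_\pi^L=\bar d+L(d_\pi-\bar d).\tag{18}$$

For large $L$, the convex hull of the $d_\pi^L$ contains the entire curve $d(\tau)$.

*Step 3: The orders.* Let cycle $m$ occupy an interval of length $h_m=L\eta_m^{3/2}$ on the $\tau$-axis. Since $\alpha\le2/3$, we have $\sum h_m=\infty$. Group the cycles into consecutive blocks, the block starting at $m$ having length asymptotic to $\sqrt{h_m}$. At the start of each block, write $d(\tau)$ as a convex combination of the $d_\pi^L$. Use each order for the corresponding fraction of the block, up to rounding. The integral of $d^L_{\pi_m}-d(\tau)$ over intervals of length at most $2\tau_0$ then tends uniformly to zero as the intervals move to infinity.

*Step 4: Trapping.* Write $w_m-w^*=\sqrt{\eta_m}\,Y_m+\zeta_m$ with $Y_m\in W$ and $\zeta_m\in W^\perp$. Fix $R$. While $|Y_m|\le R$ and $|\zeta_m|\le C_1\eta_m$, (3) gives, for large $m$,

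$$|\zeta_{m+1}|\le(1-c\eta_m)|\zeta_m|+C_2\eta_m^2,$$

where $C_2$ is independent of $C_1$. Since $\eta_{m+1}/\eta_m=1-o(\eta_m)$, the bound on $\zeta_m$ persists if $C_1=2C_2/c$.

Under these bounds, (3), (17), and (18) give, for $Y_m=(\omega,u)$,

$$Y_{m+1}=Y_m+h_m\Big[\big(\tfrac12(c_0-\tfrac12H[u]),\ -\omega Hu+d^L_{\pi_m}\big)+\frac{\alpha}{2mh_m}Y_m+o(1)\Big].\tag{19}$$

The coefficient $\alpha/(2mh_m)$ tends to zero if $\alpha<2/3$, and to $1/(3L\eta_0^{3/2})$ if $\alpha=2/3$.

For small $\rho>0$, the period map of (9) sends the closed ball of radius $\rho$ about $Y^0$ into the ball of radius $\rho/2$. Choose $R$ so that the corresponding solutions have norm less than $R-1$ during one period. Neither $\rho$ nor $R$ depends on $L$, so we may take $L$ large enough to make the extra coefficient in (19) as small as needed.

Let $m_k$ be the first cycle starting at or after $k\tau_0$. For large $k$, Step 3 and Gronwall's inequality show that $|Y_{m_k}-Y^0|<\rho$ implies $|Y_m|\le R$ for $m_k\le m\le m_{k+1}$, and $|Y_{m_{k+1}}-Y^0|<\rho$. By induction, every trajectory that lies in the open set

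$$|Y_{m_k}-Y^0|<\rho,\qquad|\zeta_{m_k}|<C_1\eta_{m_k}$$

at one sufficiently large $k$ satisfies $w_m-w^*=O(\sqrt{\eta_m})$. By Lemma A1 and continuity, the initial weights leading to this set form a nonempty open set.

*Step 5: Nearby data.* Keep $L$ and the orders fixed, and perturb $\mathcal D^L$. The nondegenerate minimizer $\bar w$ persists and $H$ stays nonsingular. By the proof of Lemma A3 i), $w^*$ persists as a nonstrict saddle with the same kernel $W$. The coefficients of (19) depend continuously on the data, uniformly over the finitely many orders. Step 4 therefore applies throughout a neighborhood of $\mathcal D^L$. ∎

## V. Conclusion

For logistic and tanh networks with one hidden layer and sufficiently many generic examples, we have determined when bounded online BP training with steps $\eta_0m^{-\alpha}$, $1/2<\alpha\le1$, is guaranteed to end at a local minimum. A fixed order and random reshuffling both give a local minimizer from almost every initial weight. For arbitrary prescribed orders, the guarantee holds exactly when $\alpha>2/3$. At and below this threshold, the choice of orders can stabilize a saddle point, even though its effect on each cycle is summable.

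Theorem A retains the boundedness hypothesis of [1], and Theorem B does not estimate the size of the attracted set. Questions left open include whether (A2) can be removed, whether a fixed order suffices for every step sequence in $l^2\setminus l^1$, and what the threshold is for deeper networks.

## References

[1] Z.-B. Xu, R. Zhang, and W.-F. Jing, "When does online BP training converge?" *IEEE Trans. Neural Netw.*, vol. 20, no. 10, pp. 1529–1539, 2009.

[2] O. L. Mangasarian and M. V. Solodov, "Serial and parallel backpropagation convergence via nonmonotone perturbed minimization," *Optim. Methods Softw.*, vol. 4, pp. 103–116, 1994.

[3] W. Wu, G. Feng, Z. Li, and Y. Xu, "Deterministic convergence of an online gradient method for BP neural networks," *IEEE Trans. Neural Netw.*, vol. 16, no. 3, pp. 533–540, 2005.

[4] S. Łojasiewicz, *Ensembles semi-analytiques*. Bures-sur-Yvette, France: IHES, 1965.

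[5] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, pp. 1715–1755, 2015.

[6] X. Li, A. Milzarek, and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," *SIAM J. Optim.*, vol. 33, pp. 1092–1120, 2023.

[7] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[8] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

[9] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001, 2026.

[10] E. M. Achour, U. L. Hryniewicz, and M. Westdickenberg, "Avoidance of non-strict saddle points by blow-up," arXiv:2511.23268, 2025.

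[11] K. Fukumizu and S. Amari, "Local minima and plateaus in hierarchical structures of multilayer perceptrons," *Neural Netw.*, vol. 13, pp. 317–327, 2000.

[12] H. Wei, J. Zhang, F. Cousseau, T. Ozeki, and S. Amari, "Dynamics of learning near singularities in layered networks," *Neural Comput.*, vol. 20, pp. 813–843, 2008.

[13] L. Ziyin, B. Li, J. B. Simon, and M. Ueda, "SGD can converge to local maxima," in *Proc. ICLR*, 2022.

[14] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, "Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks," in *Proc. NeurIPS*, 2023.

[15] I. Shumailov *et al.*, "Manipulating SGD with data ordering attacks," in *Proc. NeurIPS*, 2021.

[16] E. D. Sontag, "Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets," *Adv. Comput. Math.*, vol. 5, pp. 245–268, 1996.

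[17] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, pp. 507–555, 1994.

[18] S. L. Smith, B. Dherin, D. G. T. Barrett, and S. De, "On the origin of implicit regularization in stochastic gradient descent," in *Proc. ICLR*, 2021.

[19] V. Jurdjevic, *Geometric Control Theory*. Cambridge, U.K.: Cambridge Univ. Press, 1997.
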